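\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A short coupling proof of the excess risk test for\\
mechanistic interaction under deep determinism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Summary}\end{center}

\noindent{\small Berzuini and Dawid showed that an inequality between
three observable risks can certify that one causal factor interferes
with another in producing a binary response, even when the factors are
continuous and the risks refer only to their dichotomized versions. We
give a short proof of their theorem in its full generality. One value
of each factor is drawn at random from either side of its threshold.
The three risks then become the means of three binary variables on a
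common probability space, and a single realization of these variables
exhibits the interference. No context-specific risks or iterated
integrals are needed, and each direction of interference uses the
monotonicity of only one factor.}

\section{Introduction}

Suppose that a binary response $Y$ is determined by two causal factors,
$A$ and $B$, together with a collection $V$ of context variables, not
all of which need be observed:
\begin{equation}\label{eq:f}
Y=f(A,B,V).
\end{equation}
This is the \emph{deep determinism} assumption of Berzuini and Dawid
\cite{BD10}. One would like to learn from data whether there is a
context in which $A$ matters, and yet some setting of $B$ rules out the
event $Y=1$ whatever is done to $A$. The main result of \cite{BD10},
Theorem~6.1 there, gives conditions under which this follows from
\emph{excess risk}: the risk when both factors are high exceeds the sum
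of the two risks when just one is high.

For binary factors there is a familiar argument \cite{VR08,VR12}. The
three risks are averages over $V$ of $f(1,1,V)$, $f(1,0,V)$ and
$f(0,1,V)$, so excess risk forces these to equal $1,0,0$ in some
context. For general factors, ``high'' and ``low'' are ranges of
values, and the risks are averages over three different regions. The
proof in \cite{BD10} unwinds these averages one variable at a time. We
observe that this is unnecessary. If a random representative of each
range is adjoined to the context, the binary argument applies as it
stands.

Sections~\ref{sec:coaction}--\ref{sec:core} recall the definitions and
assumptions of \cite{BD10}. The theorem and its whole proof are in
Section~\ref{sec:test}. Section~\ref{sec:examples} illustrates the role
of the hypotheses, and Section~\ref{sec:previous} compares the proof
with earlier ones.

\section{Interference and coaction}\label{sec:coaction}

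The ranges $\mathcal A$ and $\mathcal B$ of the two factors are subsets
of the real line, so that either factor may be ordered categorical or
continuous. The function $f$ in \eqref{eq:f} is measurable, with values
in $\{0,1\}$.

\begin{definition}[Irrelevance]
Factor $A$ is \emph{irrelevant} to $Y$ in context $v$, given $B$, if
$f(a,b,v)$ is constant in $a$ for each $b\in\mathcal B$.
\end{definition}

\begin{definition}[Interference]\label{def:interference}
Factor $B$ \emph{interferes} with $A$ in producing $Y=1$ if there are a
context $v$ and a value $\hat b\in\mathcal B$ such that $A$ is not
irrelevant in context $v$, and
\[
f(a,\hat b,v)=0\qquad\text{for all } a\in\mathcal A.
\]
\end{definition}

\noindent We call such a context a \emph{witness}. Both definitions
also apply with the factors exchanged.

\begin{definition}[Coaction]
The factors \emph{coact weakly} if interference holds in at least one
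direction, and \emph{strongly} if it holds in both.
\end{definition}

\section{Monotonicity}

\begin{definition}[Monotonicity]
The effect of $A$ on $Y$ is \emph{non-decreasing} [resp.,
\emph{non-increasing}] if the function $a\mapsto f(a,b,v)$ is
non-decreasing [resp., non-increasing] for every $(b,v)$. It is
\emph{monotonic} if one of these two alternatives holds.
\end{definition}

\noindent The definition for $B$ is analogous. A monotonicity
assumption does not say which alternative holds, so the proof has to
recover the direction from the risks.

\section{The core conditions}\label{sec:core}

Write $V=(C,U)$, where $C$ is observed and may be empty, and $U$ need
not be observed. Let $\sigma$ label the regime under which $A$ and $B$
arise, observational or interventional, and let $\indep$ denote
conditional independence \cite{D79}.

\begin{definition}[Core conditions]
The \emph{core conditions} are:
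\begin{enumerate}
\item $Y=f(A,B,C,U)$, with one function $f$ serving for all regimes;
\item $Y\indep\sigma\mid(A,B,C,U)$;
\item $U\indep(A,B,\sigma)\mid C$;
\item $A\indep B\mid(C,\sigma)$.
\end{enumerate}
\end{definition}

From now on we fix a stratum $C=c$ in which these conditions hold.
Every distribution of $A$, $B$, $U$ or $Y$ is taken in the
observational regime and conditionally on $C=c$. Condition~3 makes $U$
independent of $(A,B)$, and Condition~4 makes $A$ independent of $B$.
Thus
\begin{equation}\label{eq:indep}
A,\ B \text{ and } U \text{ are mutually independent.}
\end{equation}

\section{Testing coaction}\label{sec:test}

Choose thresholds $\tau_A$ and $\tau_B$. Split $\mathcal A$ into
$\alpha_0=\{a\le\tau_A\}$ and $\alpha_1=\{a>\tau_A\}$, and $\mathcal B$
into $\beta_0=\{b\le\tau_B\}$ and $\beta_1=\{b>\tau_B\}$. The
observable risks are
\[
R_{ijc}=P(Y=1\mid A\in\alpha_i,\ B\in\beta_j,\ C=c),\qquad i,j=0,1.
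\]
Each of the four sets is taken to have positive probability, as is
needed for these risks to be defined.

\begin{definition}[Insensitivity]
Factor $A$ is \emph{$\alpha$-insensitive} if, for every $(b,v)$,
\[
a\in\alpha_1,\quad a'\ge a,\quad f(a,b,v)=0
\qquad\Longrightarrow\qquad f(a',b,v)=0.
\]
The corresponding property of $B$, with $\beta_1$ in place of
$\alpha_1$, is \emph{$\beta$-insensitivity}.
\end{definition}

The following statement contains Theorem~6.1 of \cite{BD10}, where both
effects are assumed monotonic throughout.

\begin{theorem}\label{thm:main}
Assume the core conditions, and suppose that
\begin{equation}\label{eq:excess}
R_{11c}-R_{10c}-R_{01c}>0.
\end{equation}
\begin{enumerate}
\item[(i)] If $A$ has a monotonic effect and is $\alpha$-insensitive,
then $B$ interferes with $A$ in producing $Y=1$.
\item[(ii)] If $B$ has a monotonic effect and is $\beta$-insensitive,
then $A$ interferes with $B$ in producing $Y=1$.
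\end{enumerate}
In each case the factors coact weakly.
\end{theorem}

\begin{proof}
Draw $A_0,A_1,B_0,B_1,U'$ independently, with $A_i$ distributed as $A$
given $A\in\alpha_i$, $B_j$ as $B$ given $B\in\beta_j$, and $U'$ as
$U$. By \eqref{eq:indep}, the triple $(A_i,B_j,U')$ has the
distribution of $(A,B,U)$ given $A\in\alpha_i$ and $B\in\beta_j$.
Hence, by core condition~1,
\[
Y_{ij}:=f(A_i,B_j,c,U')\quad\text{has mean } R_{ijc}.
\]
By \eqref{eq:excess}, $Y_{11}-Y_{10}-Y_{01}$ has positive mean, so it
is positive at some realization $(a_0,a_1,b_0,b_1,u)$, where
$a_i\in\alpha_i$ and $b_j\in\beta_j$. Since $f$ is binary this says,
with $v=(c,u)$, that
\begin{equation}\label{eq:corner}
f(a_1,b_1,v)=1,\qquad f(a_0,b_1,v)=0,\qquad f(a_1,b_0,v)=0.
\end{equation}

Assume the hypotheses of (i). The first two equalities show that $A$ is
not irrelevant in context $v$ and, as $a_0<a_1$, that its monotonic
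effect is non-decreasing. The third then gives $f(a,b_0,v)=0$ for all
$a\le a_1$ by monotonicity, and for all $a\ge a_1$ by
$\alpha$-insensitivity. So $B$ interferes with $A$, with $\hat b=b_0$.
Exchanging the factors proves (ii).
\end{proof}

The next two remarks are by-products, and are not needed for the
theorem.

\medskip\noindent{\bf Remark 1:} Let $\Delta$ be the left side of
\eqref{eq:excess}. In either part of the theorem, the witnesses include
a set of contexts of probability at least $\Delta$ in the stratum.
Indeed, let $q(u)$ be the probability that $(A_0,A_1,B_0,B_1)$
satisfies \eqref{eq:corner} with $v=(c,u)$. The proof shows that
$(c,u)$ is a witness whenever $q(u)>0$, and
\[
P\{q(U)>0\}\ \ge\ E\,q(U)\ =\ P(Y_{11}=1,\ Y_{10}=Y_{01}=0)\ \ge\ \Delta.
\]
No better bound follows from the three risks alone. To see this, take
binary factors and four contexts, in which $Y$ equals $A\wedge B$, $A$,
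$B$ and $0$, with respective probabilities $\Delta$, $R_{10c}$,
$R_{01c}$ and $1-R_{11c}$. This model reproduces the three risks, and
only its first context is a witness.

\medskip\noindent{\bf Remark 2:} If both effects are known to be
non-decreasing, \eqref{eq:excess} can be weakened to the usual
superadditivity condition
\begin{equation}\label{eq:super}
R_{11c}-R_{10c}-R_{01c}+R_{00c}>0.
\end{equation}
Choose a realization at which $Y_{11}-Y_{10}-Y_{01}+Y_{00}>0$. Since
$Y_{00}\le Y_{01}$ and $Y_{00}\le Y_{10}$, we have $Y_{11}>Y_{10}$ and
$Y_{11}>Y_{01}$ there. This is \eqref{eq:corner}, and the proof ends as
before.

\section{Examples}\label{sec:examples}

The proof of part (i) uses the independence of the factors to reach
\eqref{eq:corner}. It then uses monotonicity to carry the zero at
$(a_1,b_0)$ downwards in $a$, and insensitivity to carry it upwards.
None of these three hypotheses can be omitted. In each example below
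there is a single context, just one hypothesis of (i) fails, and $B$
does not interfere with $A$.

\medskip\noindent{\bf Example (Dependent factors):} Let $(A,B)$ be
uniform on the four points $(0,0)$, $(1,0)$, $(0,1)$, $(1,2)$, with
$\alpha_1=\{1\}$ and $\beta_1=\{1,2\}$. Let $Y=1$ exactly when $B=2$.
Then $(R_{11},R_{10},R_{01})=(1,0,0)$, although $A$ is irrelevant. The
coupling fails because no single $B_1$ can represent $B$ in both of the
cells $(1,1)$ and $(0,1)$.

\medskip\noindent{\bf Example (No monotonicity):} Let $(A,B)$ be
uniform on $\{0,1,2\}\times\{0,1\}$, with $\alpha_1=\{2\}$ and
$\beta_1=\{1\}$. Let $Y=1$ exactly when $A=0$ or $(A,B)=(2,1)$. The
three risks are $(1,0,\frac12)$, but setting $A=0$ produces $Y=1$ at
both values of $B$. Part (ii) still applies, and $A$ interferes with
$B$ through the value $1$.

\medskip\noindent{\bf Example (No insensitivity):} Keep the same
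distribution, but take $\alpha_1=\{1,2\}$. As in the logical example of
\cite[Section~2]{BD10}, let $Y=1$ exactly when $A=2$ or $(A,B)=(1,1)$.
Both effects are non-decreasing and the three risks are
$(1,\frac12,0)$, but setting $A=2$ produces $Y=1$ at both values of
$B$.

\section{Relations with previous work}\label{sec:previous}

The framework and the theorem are due to Berzuini and Dawid. Our
comparisons and numbering refer to the arXiv versions of their papers.
The proof in \cite{BD10} first expresses the risks within each context
as iterated integrals, and selects a context with excess risk. It
compares two of the integrals to select a value of $A$, and bounds the
inner integrals to select two values of $B$. It repeats these steps
with the factors exchanged, obtaining three further values, and then
determines the direction of both effects. The first paragraph of our
proof replaces the integral formula and all these selections by one
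choice of a point where a variable with positive mean is positive. The
closing step, in which monotonicity and insensitivity spread a zero
over all of $\mathcal A$, is theirs. Their argument also makes no
essential use of the monotonicity of $B$ for part (i), although their
statement assumes it.

The same authors later treated stochastic responses \cite{BD16}. There
$\pi_v(a,b)$, the probability of $Y=0$ in context $v$ at factor values
$(a,b)$, is non-increasing in both arguments. Their Theorem~4.1 deduces
from core conditions 2--4 and \eqref{eq:super} that
$\pi_{00}\pi_{11}<\pi_{10}\pi_{01}$ for some $v$, $a_0<a_1$ and
$b_0<b_1$, where $\pi_{ij}=\pi_v(a_i,b_j)$. The proof again selects a
context, and compares four context-specific probabilities with products
of four auxiliary averages. It assumes that
$\pi_{(c,u)}(\tau_A,\tau_B)>0$ for all $u$, which can fail under the
hypotheses of Theorem~\ref{thm:main}. The coupling shortens that proof
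too, and removes this assumption. Since $\pi_{(c,U')}(A_i,B_j)$ has
mean $1-R_{ijc}$, some realization satisfies
$\pi_{11}<\pi_{10}+\pi_{01}-\pi_{00}$. The largest of the four values,
$\pi_{00}$, must then be positive, and multiplying by it gives
\[
\pi_{00}\pi_{11}<\pi_{10}\pi_{01}-(\pi_{00}-\pi_{10})(\pi_{00}-\pi_{01})
\le\pi_{10}\pi_{01}.
\]

For binary factors, the passage from excess risk to the pattern
\eqref{eq:corner} is the argument of VanderWeele and Robins
\cite{VR08}, set in Rothman's sufficient cause model \cite{R76}.
VanderWeele and Richardson \cite{VR12} extended it to any number of
binary factors. VanderWeele, Chen and Ahsan \cite{VCA11} showed that
tests on dichotomized exposures support conclusions of this type on the
original continuous scale. We have not compared our derivation with
theirs, and claim no priority for \eqref{eq:corner} as a statement.

Comparing averages by realizing them on a common probability space is
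the standard idea of coupling \cite{L92}. Treating a coarse exposure
level as a random draw from its finer versions is also familiar in
causal inference \cite{VH13}. Our contribution is to use such draws,
shared between the cells of the table, to prove the interference
theorem.

\section{Discussion}

The proof separates two kinds of assumption. The core conditions alone
turn excess risk into the three values \eqref{eq:corner}, with no use
of any ordering. Monotonicity and insensitivity then turn those values
into interference, with no use of probability. The second step involves
only the factor that is interfered with. Part (i) therefore holds, with
the same proof, when $B$ is unordered or multivariate and
$(\beta_0,\beta_1)$ is any measurable partition of its range into two
sets of positive probability.

The auxiliary draws serve only as a device of proof. The witness
$v=(c,u)$ is a value of the original context variables, so the
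requirement in \cite{BD10} that contexts be real, and observable in
principle, is respected. Whether deep determinism and the other core
conditions are credible remains a question for each application.

\end{document}
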